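# A Short Proof of the Amended Halpern–Pass Characterization of Iterated Admissibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Pass use formulas of a probabilistic logic of belief to characterize the strategies of a finite game that survive $k$ rounds of deletion of weakly dominated strategies. With the formulas printed in 2009, the characterization is false. A $3\times3$ counterexample is given here, and the strategies that those formulas do select are determined. With an extra conjunct that Halpern and Pass include in their 2019 restatement, the characterization is true. It is proved here, together with its finite-structure clause, using one structure and one induction. The same induction proves the similarly amended theorem on *strong admissibility*, without the three pasting lemmas of the original argument. That theorem is proved for any countable set of formulas about the opponents that includes their strategy profiles, with consistency taken to mean satisfiability in a measurable structure.

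## 1 Introduction

In a finite game, a strategy is *admissible* (not weakly dominated) exactly when it is optimal for a player who rules out nothing that his opponents might do [Pearce 1984]. Iterating this criterion is delicate, because later rounds rule out strategies that earlier rounds had to take seriously [Samuelson 1992]. Brandenburger, Friedenberg, and Keisler [2008] account for the iteration using lexicographic beliefs in complete type structures. Perea [2012] and Catonini and De Vito [2023] give other lexicographic accounts.

Halpern and Pass [2009] (HP from now on) use ordinary probability. Their level-$(k+1)$ formula says that a player is rational and that "all he knows", in the spirit of Levesque [1990] and Halpern and Lakemeyer [2001], is that his opponents satisfy the level-$k$ formulas. Their main result, Theorem 2.7, asserts that these formulas characterize $k$ rounds of deletion and can be satisfied on a specified finite state space. Their Theorem 3.2 is the version for *strong admissibility*, where "all he knows" covers the opponents' beliefs as well as their strategies.

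Neither theorem can be proved exactly as printed, since both fail at $k=3$ (Section 4). The formulas allow a deleted strategy to return in a later round. The restatement of the main theorem by Halpern and Pass [2019, Theorem 3.1] has an extra conjunct that prevents this, and refers to the earlier work for the proof. I prove the theorem with that conjunct, for all finite games with at least two players, including the claims about nonmeasurable structures and the finite state space. The only outside result used is Pearce's lemma.

The closest argument that I know of is HP's, and the state space and the underlying choice of beliefs are theirs. For the main theorem, HP build a new structure at each step of an induction and verify it by a second induction. Here the structure is fixed once, and a single induction shows what the formulas mean in every structure. Both directions are then read off. This saving is moderate, since the statement prescribes the state space.

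The saving for strong admissibility is larger. HP start afresh, with three lemmas that make a state null, paste together countably many structures, and combine the beliefs of different players. Under the conventions stated in Section 3, it suffices to add states to the finite structure and repeat the same induction.

## 2 Characterizing $k$ Rounds of Deletion

Fix a finite game with $n\ge2$ players, strategy sets $\Sigma_i$, and utilities $u_i$. A *belief* of player $i$ is a probability on $\Sigma_{-i}=\prod_{j\ne i}\Sigma_j$. For nonempty $Y\subseteq\Sigma_{-i}$, let $BR_i(Y)$ consist of the strategies that are best responses, among all of $\Sigma_i$, to some belief with support exactly $Y$.

**Definition 2.1:** A strategy $\sigma\in\Sigma_i$ is *weakly dominated on* $Y\subseteq\Sigma_{-i}$ if some mixed strategy $\rho$ satisfies $u_i(\rho,\tau)\ge u_i(\sigma,\tau)$ for all $\tau\in Y$, with at least one strict inequality. Let $X_i^0=\Sigma_i$, and let $X_i^{h+1}$ consist of the members of $X_i^h$ that are not weakly dominated on $X^h_{-i}$. The members of $X_i^k$ *survive $k$ rounds*. Write $X^h=\prod_iX_i^h$. ∎

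**Proposition 2.2** [Pearce 1984, Lemma 4]**:** *If $Y$ is nonempty, then $\sigma$ is not weakly dominated on $Y$ iff $\sigma\in BR_i(Y)$.*

As is well known, the sets $X_i^h$ are nonempty. (Inductively, a strategy that lexicographically maximizes its average payoffs against $X^h_{-i},\dots,X^0_{-i}$ is dominated on none of these nested sets.) Hence

$$X_i^{h+1}=X_i^h\cap BR_i(X^h_{-i}).\tag{1}$$

A *structure* is a tuple $M=(\Omega,\mathbf s,\mathcal F,\mathcal{PR}_1,\dots,\mathcal{PR}_n)$. Here $(\Omega,\mathcal F)$ is a measurable space, and each state $\omega$ carries a strategy profile $\mathbf s(\omega)$ and probabilities $\mathcal{PR}_i(\omega)$ on $(\Omega,\mathcal F)$. Call the pair $(\mathbf s_i(\omega),\mathcal{PR}_i(\omega))$ the *type* of $i$ at $\omega$. All structures are required to be *appropriate* in HP's sense:

- **(S1)** All sets of the form $\{\omega:\mathbf s_i(\omega)=\sigma\}$ or $\{\omega:\mathcal{PR}_i(\omega)=\pi\}$ are measurable.
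- **(S2)** $\mathcal{PR}_i(\omega)$ gives probability 1 to the states where $i$ has the same type as at $\omega$.

Player $i$'s belief at $\omega$ is the distribution of $\mathbf s_{-i}$ under $\mathcal{PR}_i(\omega)$.

Formulas are built from $\mathit{true}$, $play_i(\sigma)$, and $RAT_i$, using Boolean connectives and the operators $B_i$, $\langle B_i\rangle$, and $\Diamond$. Let $[\![\varphi]\!]$ be the set of states where $\varphi$ holds. At a state $\omega$:

- $play_i(\sigma)$ holds if $\mathbf s_i(\omega)=\sigma$;
- $RAT_i$ holds if $\mathbf s_i(\omega)$ is a best response to $i$'s belief;
- $B_i\varphi$ holds if $[\![\varphi]\!]$ contains a measurable set of $\mathcal{PR}_i(\omega)$-probability 1;
- $\langle B_i\rangle\varphi$ holds if $[\![\varphi]\!]$ contains a measurable set of positive $\mathcal{PR}_i(\omega)$-probability;
- $\Diamond\varphi$ holds if $\varphi$ holds at some state of some structure for the game.

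A structure is *measurable* if every set $[\![\varphi]\!]$ is measurable. A subscript $-i$ on a formula denotes the conjunction over $i$'s opponents. In particular, the *profile formula* $play_{-i}(\tau)$ is $\bigwedge_{j\ne i}play_j(\tau_j)$.

Let $D_i^0$ be $\mathit{true}$, and let $D_i^{h+1}$ be

$$RAT_i\wedge PLAYCON_i^h\wedge B_iD^h_{-i}\wedge\bigwedge_{\tau\in\Sigma_{-i}}\Big(\Diamond\big(play_{-i}(\tau)\wedge D^h_{-i}\big)\Rightarrow\langle B_i\rangle play_{-i}(\tau)\Big),$$

where $PLAYCON_i^h$ is

$$\bigwedge_{\sigma\in\Sigma_i}\Big(play_i(\sigma)\Rightarrow\Diamond\big(play_i(\sigma)\wedge D_i^h\big)\Big).$$

This is the 2009 definition with the conjunct $PLAYCON_i^h$ added. Halpern and Pass [2019] write the conjunct as $B_i\,PLAYCON_i^h$, which is equivalent by (S2).

**Theorem 2.3:** *For $k\ge0$ and $\sigma\in\Sigma_i$, the following are equivalent:*

*(a) $\sigma$ survives $k$ rounds;*

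*(b) $play_i(\sigma)\wedge D_i^k$ holds at some state of a measurable structure;*

*(c) $play_i(\sigma)\wedge D_i^k$ holds at some state of a structure.*

*Moreover, there is a structure $\overline M^k$ on the finite set*

$$\Omega^k=\{(h,l,\vec\sigma):0\le h\le k,\ 1\le l\le n,\ \vec\sigma\in X^h\},$$

*with all subsets measurable and $\mathbf s(h,l,\vec\sigma)=\vec\sigma$, in which $D^h_{-l}$ holds at each state $(h,l,\vec\sigma)$.*

**Proof:** For each $h<k$, player $j$, and $\sigma_j\in X_j^{h+1}$, use (1) to choose a belief $\mu$ with support $X^h_{-j}$ to which $\sigma_j$ is a best response. Call the states $(h,j,(\sigma_j,\tau))$ with $\tau\in X^h_{-j}$ the *block* $(h,j,\sigma_j)$, and let $P_{h,j,\sigma_j}$ give them the probabilities $\mu(\tau)$.

Player $j$ holds the measure $P_{h,j,\sigma_j}$ throughout this block, and at every state $(h+1,l,\vec\sigma)$ with $l\ne j$ at which he plays $\sigma_j$. Wherever this rule assigns him no measure, he puts probability 1 on the current state. Condition (S1) is trivial. Condition (S2) is trivial for these point masses, and holds for $P_{h,j,\sigma_j}$ because $j$ has the type $(\sigma_j,P_{h,j,\sigma_j})$ throughout the block. This defines $\overline M^k$.

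We prove the following by induction on $h\le k$:

- $(\mathrm A_h)$ In every structure and for every $j$, if $D_j^h$ holds at $\omega$, then $\mathbf s_j(\omega)\in X_j^h$.
- $(\mathrm B_h)$ In $\overline M^k$, the formula $D^h_{-l}$ holds at every state $(h,l,\vec\sigma)$.

Both are trivial for $h=0$. If both hold for some $h<k$, then

$$\begin{aligned}
\Diamond\big(play_j(\sigma_j)\wedge D_j^h\big)&\quad\text{iff}\quad\sigma_j\in X_j^h,\\
\Diamond\big(play_{-j}(\tau)\wedge D^h_{-j}\big)&\quad\text{iff}\quad\tau\in X^h_{-j}.
\end{aligned}\tag{2}$$

Indeed, "only if" follows from $(\mathrm A_h)$. For "if", extend $\sigma_j$ or $\tau$ to a profile $\vec\sigma\in X^h$ and apply $(\mathrm B_h)$, with $l\ne j$ in the first line and $l=j$ in the second.

By (2), $PLAYCON_j^h$ says that $j$'s strategy lies in $X_j^h$, and the last conjunct of $D_j^{h+1}$ says that the support of his belief contains $X^h_{-j}$. By $(\mathrm A_h)$, the conjunct $B_jD^h_{-j}$ forces the reverse inclusion. Thus, in every structure, $D_j^{h+1}$ holds exactly when

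$$\begin{gathered}
B_jD^h_{-j}\text{ holds, }j\text{'s belief has support }X^h_{-j},\\
\text{and }j\text{'s strategy lies in }X_j^h\text{ and is a best response to that belief.}
\end{gathered}\tag{3}$$

Now $(\mathrm A_{h+1})$ follows from (3) and (1). For $(\mathrm B_{h+1})$, take a state $(h+1,l,\vec\sigma)$ and a player $j\ne l$. His measure is concentrated on the block $(h,j,\sigma_j)$, where $D^h_{-j}$ holds by $(\mathrm B_h)$. The rest of (3) holds by the choice of $\mu$ and because $\sigma_j\in X_j^{h+1}\subseteq X_j^h$. This completes the induction and proves the claim about $\overline M^k$.

If $\sigma\in X_i^k$, extend it to $\vec\sigma\in X^k$ and pick $l\ne i$. By $(\mathrm B_k)$, the state $(k,l,\vec\sigma)$ gives (b). Trivially (b) implies (c), and (c) implies (a) by $(\mathrm A_k)$. ∎

Since the sets $X_i^k$ decrease with $k$, the theorem is unchanged if (b) and (c) are required at every level $k'\le k$, as in the 2009 formulation.

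## 3 Strong Admissibility

Enlarge the language with countable conjunctions and formulas $pr_i(\varphi)\ge\alpha$ and $pr_i(\varphi)>\alpha$. These compare $\alpha$ with the probability that $i$ gives to $[\![\varphi]\!]$. HP's semantics for them presupposes that $[\![\varphi]\!]$ is measurable. Accordingly, *in this section $\Diamond$ ranges over measurable structures*. This is not circular: a formula $\Diamond\varphi$ holds everywhere or nowhere, so measurability depends only on the $\Diamond$-free formulas. In a nonmeasurable structure, interpret $pr_i$ by inner measure, as was done for $B_i$ and $\langle B_i\rangle$.

A formula is *about $i$'s opponents* if it is built by negation and countable conjunction from $\mathit{true}$, formulas $\Diamond\varphi$, and formulas

$$RAT_j,\quad play_j(\sigma),\quad B_j\varphi,\quad\langle B_j\rangle\varphi,\quad pr_j(\varphi)\ge\alpha,\quad pr_j(\varphi)>\alpha,$$

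where $j\ne i$ and $\varphi$ is arbitrary. Within a structure, the truth of such a formula depends only on the types of $i$'s opponents.

For each $i$, fix a countable set $\Psi_i$ of formulas about $i$'s opponents that contains all the profile formulas $play_{-i}(\tau)$. Let $F_i^0$ be $\mathit{true}$, and let $F_i^{h+1}$ be

$$RAT_i\wedge PLAYCON_i^h\wedge B_iF^h_{-i}\wedge\bigwedge_{\psi\in\Psi_i}\Big(\Diamond\big(\psi\wedge F^h_{-i}\big)\Rightarrow\langle B_i\rangle\psi\Big),$$

where $PLAYCON_i^h$ is now formed from $F_i^h$. Note that $F^h_{-i}$ is about $i$'s opponents.

Strong admissibility is the case where $\Psi_i$ is HP's language $\mathcal L^3_{(-i)+}$ of finite formulas with rational thresholds. For $n\ge3$, I read that language as including the profile formulas, as HP do when they say that their $F$-formulas imply their $D$-formulas.

**Theorem 3.1:** *With these conventions, for $k\ge0$ and $\sigma\in\Sigma_i$, the following are equivalent:*

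*(a) $\sigma$ survives $k$ rounds;*

*(b) $play_i(\sigma)\wedge F_i^k$ holds at some state of a measurable structure;*

*(c) $play_i(\sigma)\wedge F_i^k$ holds at some state of a structure.*

**Proof:** For each $h<k$, player $j$, and $\psi\in\Psi_j$ such that $\Diamond(\psi\wedge F^h_{-j})$ is true, choose a measurable structure and a state $w$ in it satisfying $\psi\wedge F^h_{-j}$. Call $w$ an *$(h,j)$-witness*. Discard it unless $\mathbf s_{-j}(w)\in X^h_{-j}$. (The induction will show that none is discarded.)

Form the disjoint union of $\overline M^k$ and the countably many witness structures, extending their measures by zero. Then enlarge each block $(h,j,\sigma_j)$ as follows.

- For each $(h,j)$-witness $w$, add a fresh state $w'$ to the block. At $w'$, player $j$ plays $\sigma_j$ and holds the block's measure, while his opponents have the types that they have at $w$.
- Redefine the block's measure $P_{h,j,\sigma_j}$ by dividing each weight $\mu(\tau)$ into positive shares among the countably many states of the block where the opponents play $\tau$.

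The belief induced by $P_{h,j,\sigma_j}$ is still $\mu$, and every state of the block has positive probability. Declare a set measurable if it meets each witness structure in a measurable set, and call the result $M$.

Condition (S1) holds because it holds in each witness structure. Condition (S2) is inherited for types taken from witness structures, and holds as before for all other types. The measures held in a witness structure are concentrated on that structure, and $\Diamond$-formulas have the same truth value everywhere. So, by induction on formulas, its states satisfy the same formulas in $M$ as they did before. Hence $M$ is measurable. Also, each added state $w'$ satisfies the formula $\psi\wedge F^h_{-j}$ for which $w$ was chosen, since $j$'s opponents have the same types at $w'$ and $w$.

We now prove $(\mathrm A_h)$ and $(\mathrm B_h)$ with $F$ in place of $D$ and $M$ in place of $\overline M^k$. Both are trivial for $h=0$. If they hold for $h<k$, then (2) follows as before. Since $\Psi_j$ contains the profile formulas, $F_j^{h+1}$ implies (3), which gives $(\mathrm A_{h+1})$.

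For $(\mathrm B_{h+1})$, take a state $(h+1,l,\vec\sigma)$ and a player $j\ne l$. The conjuncts $RAT_j$ and $PLAYCON_j^h$ hold as before. The formula $F^h_{-j}$ holds at the original states of the block $(h,j,\sigma_j)$ by $(\mathrm B_h)$, and at the added states by construction. So $B_jF^h_{-j}$ holds. Finally, suppose that $\psi\in\Psi_j$ and $\Diamond(\psi\wedge F^h_{-j})$ is true. By $(\mathrm A_h)$, its witness $w$ was not discarded. Thus $\psi$ holds at the state $w'$ of the block, which has positive probability, and $\langle B_j\rangle\psi$ holds.

The equivalence follows from $(\mathrm A_k)$ and $(\mathrm B_k)$ as in Theorem 2.3. ∎

If $\Diamond$ ranges over all structures instead, the same proof with arbitrary witness structures shows that (a) and (c) are equivalent.

Fresh copies of states and disjoint unions both appear in HP's Lemmas 3.3 and 3.4, and the invariance of truth under disjoint unions is standard in modal logic. The present proof is shorter for two reasons. It alters no state of a witness structure, so no state has to be made null beforehand. And the states $(h,j,\vec\sigma)$ already satisfy the level-$h$ formulas of all of $j$'s opponents together, so the independence result (their Lemma 3.5) is not needed.

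## 4 The Original Formulas

Let $\hat D_i^k$ and $\hat F_i^k$ be defined like $D_i^k$ and $F_i^k$, but without $PLAYCON$ at any level. These are the 2009 formulas. Say that $\sigma\in\Sigma_i$ is *consistent with* $\varphi$ if $play_i(\sigma)\wedge\varphi$ holds at some state of some structure. HP's Theorem 2.7 asserts that $\sigma$ survives $k$ rounds iff it is consistent with $\hat D_i^{k'}$ for each $k'\le k$. Their Theorem 3.2 asserts the same for $\hat F$.

Define

$$Y_i^0=\Sigma_i,\qquad Y_i^{h+1}=BR_i(Y^h_{-i}).$$

This is (1) without the intersection. (Its fixed points are closely related to the consistent pairs of Börgers and Samuelson [1992].)

**Proposition 4.1:** *A strategy is consistent with $\hat D_i^k$ iff it lies in $Y_i^k$. In the setting of Section 3, with either range for $\Diamond$, the same holds for $\hat F_i^k$.*

**Proof:** The sets $Y_i^h$ are nonempty, since every belief has a best response. Repeat the two proofs above with $Y$ in place of $X$, using all the states $(h,l,\vec\sigma)$ with $\sigma_{-l}\in Y^h_{-l}$ and $\sigma_l\in\Sigma_l$. Leaving $\sigma_l$ unrestricted ensures that every block exists, even if the sets $Y^h_l$ do not decrease. Without $PLAYCON$, condition (3) loses just the requirement that $j$'s strategy lie in the level-$h$ set. The requirement that remains on his strategy is the one that defines $Y_j^{h+1}$, so both inductions go through. ∎

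**Example 4.2:** Consider the symmetric two-player game in which a player's payoff is as follows, with his own strategy indexing the rows.

| | $a$ | $b$ | $c$ |
|---|---|---|---|
| $a$ | 1 | 1 | 1 |
| $b$ | 1 | 0 | 2 |
| $c$ | 1 | 1 | 0 |

Strategy $c$ is weakly dominated by $a$, while $a$ and $b$ are best responses to the uniform belief. So $X_i^1=Y_i^1=\{a,b\}$.

Against any belief with support $\{a,b\}$, the best responses are $a$ and $c$. So $Y_i^2=\{a,c\}$, whereas $X_i^h=\{a\}$ for all $h\ge2$.

Against any belief with support $\{a,c\}$, the only best response is $b$. So $Y_i^3=\{b\}$.

Thus $a$ survives every round, but is consistent with neither $\hat D_i^3$ nor $\hat F_i^3$. Both 2009 theorems therefore fail at $k=3$. ∎

The 2009 proof goes wrong where it infers from $B_j\hat D^k_{-j}$ that $j$'s belief is concentrated on $X^k_{-j}$. The induction hypothesis applies only to strategies that are consistent with every level up to $k$. In the example, $c$ is consistent with level 2 but not with level 1.

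The printed equivalences do hold for $k\le2$, since $X_i^1=Y_i^1$ and $X_i^2=Y_i^1\cap Y_i^2$. They hold for all $k$ in games where no deleted strategy returns, that is, where $Y_i^{h+1}\subseteq Y_i^h$ for all $i$ and $h$. In that case (1) gives $X_i^h=Y_i^h$ by induction.
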